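# Optimal Memory for Polynomial Attention via Sketching the Sampling Error

Claude

*Autonomous unpublished manuscript*

## Abstract

PolySketchFormer treats a few tokens exactly and sketches the others. This combination helps in experiments, but it comes with no guarantee on the attention outputs. We show that a version of it is optimal. If the exact tokens are a suitable random sample, and the sketch is applied to the *error* of that sample, then the two approximation errors multiply. With $N$ exact tokens and $r$ features, causal degree-$p$ attention with head size $h$ is computed to error $\tilde O(h^{p/2}/\sqrt{Nr})$. Queries and keys are restricted only by their word length.

For values of dimension $h$, error $\varepsilon$ therefore costs $\tilde O(h^{p/2+1}/\varepsilon)$ memory and time per token. A cache without a sketch needs about $\min\{1/\varepsilon,\sqrt h\}$ times as many tokens. More generally, for every fixed even $p\ge4$, we determine the memory of causal polynomial attention up to polylogarithmic factors, jointly in the context length, key dimension, value dimension and error.

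## 1. Introduction

Kacham, Mirrokni & Zhong (2024) proposed replacing softmax by a polynomial kernel of even degree $p\ge4$. For queries and keys $q_i,k_i\in\mathbb R^h$ and values $v_i\in\mathbb R^d$, the causal output at position $i$ is

$$
o_i=\frac1{D_i}\sum_{j\le i}\langle q_i,k_j\rangle^p\,v_j,\qquad D_i=1+\sum_{j\le i}\langle q_i,k_j\rangle^p .
$$

One can compute it exactly by storing all $n$ tokens, or by storing the $O(h^pd)$ entries of $\sum_j k_j^{\otimes p}(v_j,1)^\top$. We study how much memory is saved by allowing an error $\varepsilon$ in $o_i$. There are three existing approaches.

**Sketching the kernel.** PolySketchFormer replaces $k^{\otimes p}$ by a short random feature vector, building on Ahle et al. (2020). Its error bound is relative to $\|q_i\|^p\|k_j\|^p$. This quantity can be far larger than $D_i$, so the bound does not control $o_i$.

**Keeping a subset of the tokens.** Lewis-weight sampling, which can be run online (Woodruff & Yasuda, 2023), gives caches of $\tilde O(h^{p/2}/\varepsilon^2)$ tokens. Kannan et al. (2024) use it to estimate the normalizer. They also identify $O(h^{p/2}/\varepsilon)$ keys that include every key ever receiving weight $\varepsilon$, although most of the total weight may lie elsewhere. For softmax with bounded norms, discrepancy methods give caches whose size scales as $\sqrt d/\varepsilon$, and this scaling is necessary (Kochetkova et al., 2025; Liberty, Andoni & Kleiner, 2026).

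**Combining the two.** PolySketchFormer uses exact weights inside local blocks. Scatterbrain (B. Chen et al., 2021) and EVA (Zheng et al., 2023) also mix exact weights with random features. For bounded softmax, J. Chen et al. (2026) store low-degree moments exactly and use a coreset for the higher degrees. A local window cannot help in the worst case, since padding the input with zero keys empties it.

This leads to our question. *Can exact tokens and a polynomial sketch provably reinforce each other, and how close does their combination come to the least memory that polynomial attention requires?*

### 1.1. Our Contributions

We assume $\|v_i\|\le1$. All input entries are multiples of $2^{-L}$ of magnitude at most $2^L$, where $L\ge\log_2(2d)$. An *$\varepsilon$-approximate algorithm* reads the $n$ tokens in order and outputs $\hat o_i$ at step $i$. For every fixed input and every $i$, it must satisfy

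$$\Pr\big[\|\hat o_i-o_i\|\le\varepsilon\big]\ge 9/10 .$$

Its *memory* is the number of bits it retains between tokens. Constants may depend on $p$, and $\tilde O$ hides polynomials in $L$ and $\log(nhd/\varepsilon)$. Throughout, we write

$$R=h^{p/2}.$$

**A hybrid whose errors multiply.** Our first result requires only the *product* of the cache size and the sketch size to be large.

**Theorem 1.1.** *Let $p\ge2$ be even and $\varepsilon\in(0,1)$. There are $H=O(h(L+\log nh))$ and a constant $C$ such that, for all $N,r\ge1$ with $Nr\ge CH^p/\varepsilon^2$, some $\varepsilon$-approximate algorithm has the following properties.*

1. *It stores $O(N)$ tokens, an $O(r)\times(d+1)$ matrix, and at most $H$ further vectors in $\mathbb R^h$, using $\tilde O(1)$ bits per number.*
2. *It performs $O(N(h+d)+r(d+\log r)+Hh)$ arithmetic operations per token.*

For $d=h$ and $N=r$, the cost is $\tilde O(h^{p/2+1}/\varepsilon)$, a factor $1/\varepsilon$ below Lewis-weight sampling. The sketch acts as a control variate. Hutch++ (Meyer et al., 2021) obtains a $1/\varepsilon$ rate for trace estimation from a similar balance between an exact part and a sketched residual.

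The obstacle here is causality. A sketch is accurate relative to $D_i$ only in a basis adapted to the keys. That basis changes as keys arrive, and a sketch cannot be converted to a new basis. We resolve this with a redundant basis that only gains coordinates, so that old features stay valid.

**The optimal memory in all parameters.** The hybrid is optimal for long contexts when $d\ge h$. When $d<h$, it can be better to keep the cached values and discard the cached keys. Together with the two exact methods, these ideas are optimal in every regime.

**Theorem 1.2.** *Let $p\ge4$ be even, $n\ge3$, $h\ge2$, $d\ge1$ and $0<\varepsilon\le\varepsilon_0(p)$. Define*

$$
S_{\rm val}=d\cdot\min\Big\{n,\ \frac R\varepsilon,\ R^2\Big\},
$$

$$
S_{\rm key}=\min\Big\{nh,\ \frac{h\,n^{1-2/p}}{\varepsilon^2},\ \frac R{\varepsilon^2},\ \frac{R\sqrt{hd}}\varepsilon,\ R^2d\Big\}.
$$

1. *Some $\varepsilon$-approximate algorithm uses memory $\tilde O(S_{\rm val}+S_{\rm key})$.*
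2. *Every $\varepsilon$-approximate algorithm uses memory $\Omega(S_{\rm val}+S_{\rm key})$, even with unlimited time and free access to a random string.*

For $d=h$ the answer is $\tilde\Theta(h\cdot\min\{n,\,h^{p/2}/\varepsilon,\,h^p\})$. For $d\le h$ and $n\ge R^2d$ there are four regimes.

| Error | Optimal memory | Method |
|---|---|---|
| $\varepsilon\ge 1/d$ | $Rd/\varepsilon$ | hybrid without cached keys |
| $1/\sqrt{hd}\le\varepsilon\le1/d$ | $R/\varepsilon^2$ | hybrid without cached keys |
| $\sqrt{h/d}\,/R\le\varepsilon\le1/\sqrt{hd}$ | $R\sqrt{hd}/\varepsilon$ | hybrid |
| $\varepsilon\le\sqrt{h/d}\,/R$ | $R^2d$ | exact features |

The closest earlier bounds concern the normalizer alone. Li, Wang & Woodruff (2020) show that it takes $\tilde\Theta(R)$ bits at constant error, and they record the upper bound $\tilde O(hn^{1-2/p}/\varepsilon^2)$.

**The sketch is necessary.** A *reweighted cache* sees all keys and values, but not the query. It then selects some tokens and multiplies their kernel weights by non-negative numbers. It answers with the resulting attention output.

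**Theorem 1.3.** *In the setting of Theorem 1.2, an $\varepsilon$-approximate reweighted cache needs $\Omega(\min\{n,\ R/\varepsilon^2,\ R\sqrt d/\varepsilon,\ R^2d\})$ tokens.*

For long contexts and $\varepsilon\ge1/R$, adding $\tilde O(R/\varepsilon)$ features thus shrinks the best possible cache by a factor $\tilde\Omega(\min\{1/\varepsilon,\sqrt d\})$.

### 1.2. Other Notation

We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the Euclidean norm. We set $\operatorname{sgn}(0)=1$. The letter $C$ denotes constants that depend only on $p$. Let

$$u_j=(v_j,1),\qquad T_i=\sum_{j\le i}\langle q_i,k_j\rangle^pu_j=(D_io_i,\ D_i-1).$$

From an estimate $\hat T_i=(\hat a,\hat D-1)$, we output $\hat o_i=\hat a/\hat D$. Since $\|\hat a-\hat Do_i\|\le\|\hat a-D_io_i\|+|\hat D-D_i|$, we have

$$
\|\hat T_i-T_i\|\le\varepsilon D_i/4\quad\Longrightarrow\quad\|\hat o_i-o_i\|\le\varepsilon. \tag{1}
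$$

## 2. Hybrid Polynomial Attention and Its Guarantee

Section 2.1 constructs the growing basis. Section 2.2 uses it to sample and sketch.

### 2.1. A Basis That Only Grows

We maintain a matrix $U_j$ with $h$ columns and put $M_j=U_j^\top U_j$. Initially $U_0=\lambda I_h$, where $\lambda$ is the largest power of two not exceeding $2^{-L}/h$. Thus $\|U_0q\|_p^p\le1$ for every admissible query $q$.

> **Algorithm 1: Growing Basis** (on arrival of $k_j$)
>
> 1. Let $\rho_j=(k_j^\top M_{j-1}^{-1}k_j)^{1/2}$.
> 2. Let $\tau_j$ be the least power of two that is at least $\max\{\rho_j,1/n\}$, capped at $1$. Let $w_j=\tau_j^p$.
> 3. If $\rho_j\ge1/n$, then with probability $w_j$ append the row $k_j^\top/\tau_j$. Call the resulting matrix $U_j$.
> 4. Return $\tilde k_j=U_jM_j^{-1}k_j$ and $\tilde q_j=U_jq_j$, padded with zeros to length $H$.

The weights are a variant of online Lewis weights, and the determinant argument below follows Cohen, Musco & Pachocki (2016). Factorizations in which one factor grows by appending rows also appear in Nikolov, Tang & Ullman (2026).

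**Lemma 2.1.** *For a suitable $H=O(h(L+\log nh))$, the matrix $U_n$ always has at most $H$ rows, and:*

1. *$\langle\tilde q_i,\tilde k_j\rangle=\langle q_i,k_j\rangle$ whenever $j\le i$;*
2. *$\|\tilde k_j\|^p\le w_j$ for all $j$, and $\mathbb E\sum_jw_j\le H$;*
3. *$\mathbb E\|\tilde q_i\|^p\le H^{p/2-1}D_i$ for all $i$.*

*Proof.* If a row is appended at step $j$, then $\tau_j\le2\rho_j$. The determinant of $M$ is therefore multiplied by $1+\rho_j^2/\tau_j^2\ge5/4$. Appended rows have entries of magnitude at most $n2^L$, so

$$\det M_n\le(\operatorname{tr}M_n/h)^h\le(\lambda^2+n^34^L)^h.$$

Hence at most $A=\lceil h\log_{5/4}(1+n^34^L/\lambda^2)\rceil$ rows are appended. Set $H=h+A+2$.

(1) The matrix $U_j$ consists of the first rows of $U_i$, and $\tilde k_j$ vanishes beyond those rows. So $\langle\tilde q_i,\tilde k_j\rangle=q_i^\top U_j^\top U_jM_j^{-1}k_j=\langle q_i,k_j\rangle$.

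(2) We have $\|\tilde k_j\|^2=k_j^\top M_j^{-1}k_j\le\rho_j^2$, which is at most $\tau_j^2$ if $\rho_j\le1$. If $\rho_j>1$, then $k_j$ itself is appended, and $\|\tilde k_j\|\le1=\tau_j$.

The expected total weight of the steps with $\rho_j\ge1/n$ equals the expected number of appended rows, so it is at most $A$. Every other step has weight at most $2/n$.

(3) Given the past, step $j$ increases $\|Uq_i\|_p^p$ in expectation by at most $w_j\tau_j^{-p}\langle q_i,k_j\rangle^p=\langle q_i,k_j\rangle^p$. Thus $\mathbb E\|\tilde q_i\|_p^p\le D_i$. Hölder's inequality gives $\|\tilde q_i\|^p\le H^{p/2-1}\|\tilde q_i\|_p^p$. ∎

Property 1 may fail for $j>i$, but these are exactly the pairs removed by the causal mask.

### 2.2. Sketching the Sampling Error

We need one property of TensorSketch (Pham & Pagh, 2013).

**Theorem 2.2** (Avron, Nguyen & Woodruff, 2014). *There is a random map $\phi:\mathbb R^H\to\mathbb R^r$ such that, for all $x,y$,*

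$$
\mathbb E\big(\langle\phi(x),\phi(y)\rangle-\langle x,y\rangle^p\big)^2\le\frac{2+3^p}r\|x\|^{2p}\|y\|^{2p}.
$$

*It is specified by $O(p)$ four-wise independent hash functions and is evaluated in $O(p(H+r\log r))$ operations.*

After increasing $N$ and $r$ by constant factors, we may assume that $r$ is a power of two and that $N/H$ is an integer power of $2^p$. All rescalings of keys below are then exact in binary.

> **Algorithm 2: Hybrid Attention**
>
> Draw $\phi$. Start with an empty cache and $Z=0\in\mathbb R^{r\times(d+1)}$. At step $i$:
>
> 1. Obtain $w_i,\tilde k_i,\tilde q_i$ from Algorithm 1. Let $\pi_i=\min\{1,Nw_i/H\}$.
> 2. Draw a fresh $s_i\sim\mathrm{Bernoulli}(\pi_i)$. If $s_i=1$, cache $(\pi_i^{-1/p}k_i,\,u_i)$. Abort if the cache exceeds $100N$ tokens.
> 3. Update $Z\leftarrow Z+(1-s_i/\pi_i)\,\phi(\tilde k_i)u_i^\top$.
> 4. Return $\hat T_i=\sum_{(k,u)\text{ cached}}\langle q_i,k\rangle^pu+Z^\top\phi(\tilde q_i)$.

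**Proof of Theorem 1.1.** We first ignore aborting. By Lemma 2.1(1),

$$
\hat T_i-T_i=\sum_{j\le i}\Big(1-\frac{s_j}{\pi_j}\Big)\Big(\langle\phi(\tilde q_i),\phi(\tilde k_j)\rangle-\langle\tilde q_i,\tilde k_j\rangle^p\Big)u_j .
$$

Each term is a sampling error times a sketching error. Condition on the coins of Algorithm 1. The factors $1-s_j/\pi_j$ are then independent of each other and of $\phi$. They have mean zero and variance $1/\pi_j-1\le H/(Nw_j)$. All cross terms vanish, so Theorem 2.2 and Lemma 2.1(2) give

$$
\mathbb E_{s,\phi}\|\hat T_i-T_i\|^2\le\sum_{j\le i}\frac H{Nw_j}\cdot\frac Cr\|\tilde q_i\|^{2p}w_j^2=\frac{CH}{Nr}\|\tilde q_i\|^{2p}\sum_{j\le i}w_j .
$$

By Markov's inequality, each of the following holds with probability at least $0.99$:

- $\sum_jw_j\le100H$;
- $\|\tilde q_i\|^p\le100H^{p/2-1}D_i$;
- $\|\hat T_i-T_i\|^2$ is at most $100$ times its conditional mean;
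- the algorithm does not abort, since $\mathbb E\sum_j\pi_j\le N$.

Hence, with probability at least $0.96$,

$$
\|\hat T_i-T_i\|\le\frac{CH^{p/2}}{\sqrt{Nr}}\,D_i\le\frac{\varepsilon D_i}{16}, \tag{2}
$$

provided the constant in the theorem is large enough.

The cache and $U$ are stored exactly with $\tilde O(1)$ bits per entry, and $U$ determines $M^{-1}$. The numbers $1/\pi_j$ and all features have magnitude $2^{\tilde O(1)}$. We can therefore round each increment of $Z$ to $\tilde O(1)$ bits while changing $\hat T_i$ by at most $\varepsilon/16\le\varepsilon D_i/16$. Now (1) applies.

In the arithmetic model, Algorithm 1 costs $O(Hh)$ operations per token, using rank-one updates of $M^{-1}$. The other costs can be read off Algorithm 2. ∎

## 3. Dealing with Keys Wider than Values

When $d\ll h$, the keys take up most of the cache. We now replace them by a second sketch, taken along the sequence.

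### 3.1. Sketching along the Sequence

**Lemma 3.1.** *Fix an even $s\ge2$. There is a random integer matrix $\Pi$ with $N$ columns and $\tilde O(N^{1-2/s}/\varepsilon^2)$ rows, specified by $\tilde O(1)$ bits and with entries in $\{0,\pm1\}$, that has the following property. For fixed $y\in\mathbb R^N$ and fixed vectors $u_j$ of norm at most $\sqrt2$, one can estimate $\sum_jy_j^su_j$ from $\Pi y$ and the $u_j$. The error is at most $\varepsilon\|y\|_s^s$ with probability at least $0.98$.*

This is a vector-valued form of known moment estimators. It uses recursive subsampling (Indyk & Woodruff, 2005; Braverman & Ostrovsky, 2013) and products of independent estimates (Ganguly, 2015). Appendix B contains a proof.

For $a\in\{1,p/2\}$, apply the lemma with $s=p/a$ and $y_j=\langle q,k_j\rangle^a$. Then

$$\Pi y=\Big(\sum_j\Pi e_j\,(k_j^{\otimes a})^\top\Big)q^{\otimes a}.$$

The matrix in parentheses has $h^a$ columns and can be accumulated exactly as keys arrive. We store it and the values, and we take the better choice of $a$. For up to $N$ tokens, this estimates $\sum_j\langle q,k_j\rangle^pu_j$ to within $\varepsilon\sum_j\langle q,k_j\rangle^p$ using memory

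$$
\tilde O\big(Nd+\min\{hN^{1-2/p},\,R\}/\varepsilon^2\big). \tag{3}
$$

### 3.2. Combining the Methods

**Proof of Theorem 1.2, part 1.** Since $p\ge4$, the basis takes $\tilde O(h^2)\le\tilde O(R)$ bits. Up to $\tilde O(1)$ factors, we have five algorithms.

- **(a)** Storing all tokens costs $n(h+d)$.
- **(b)** Exact features cost $R^2d$.
- **(c)** Theorem 1.1 with $N(h+d)=rd$ costs $R\sqrt{d(h+d)}/\varepsilon$.
- **(d)** Applying (3) to all tokens costs $nd+\min\{hn^{1-2/p},R\}/\varepsilon^2$.
- **(e)** Running Algorithm 2 with $N=r$ and applying (3) to its cache costs $Rd/\varepsilon+R/\varepsilon^2$.

To justify (e), note that the sum of $\langle q_i,k\rangle^p$ over the rescaled cached keys has mean at most $D_i$. It is therefore at most $100D_i$ with probability at least $0.99$. Use (3) with accuracy $\varepsilon/800$ and independent randomness. Together with (2) and rounding, the total error is at most $\varepsilon D_i/4$ with probability at least $0.93$.

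If $d\ge h$, the best of (a), (b) and (c) costs $\tilde O(S_{\rm val})$.

Now let $d<h$. If $S_{\rm key}$ equals its first, fourth or fifth term, use (a), (c) or (b), respectively. Otherwise $S_{\rm key}=\min\{hn^{1-2/p},R\}/\varepsilon^2$, and there are three cases. If $S_{\rm val}=nd$, use (d). If $S_{\rm val}=R^2d$, use (b). If $S_{\rm val}=Rd/\varepsilon$, then $n\ge R$ and so $hn^{1-2/p}\ge R$; use (e). ∎

## 4. Lower Bounds

Our hard instances hide random signs at random, nearly orthogonal addresses. Li, Wang & Woodruff (2020) use such addresses for the normalizer. Throughout, $\eta>0$ is a sufficiently small constant depending on $p$, and $\varepsilon\le\varepsilon_0:=\eta$. Each instance has fewer than $n$ tokens. It is followed by one token with a zero key, which carries the query.

### 4.1. Decoding Signs

We use the standard maximal inequality for sub-Gaussian variables. Let $x$ be a uniform sign vector, and let $f$ take values in a fixed set of at most $A$ vectors of norm at most $B$. However $f$ depends on $x$,

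$$
\mathbb E\langle f,x\rangle\le B\sqrt{2\ln A}. \tag{4}
$$

**Lemma 4.1.** *Consider a random instance whose output $o$ is supported on the first $c$ coordinates. Suppose $\Delta o=a+z$, where $\Delta>0$ is a random scalar. Suppose also that $a_l$ has the sign of $t_l$ and $|a_l|\ge\kappa|t_l|$ for each $l\in[c]$. Then every $\varepsilon$-approximate answer $\hat o$ satisfies*

$$
\frac1c\sum_{l\le c}\mathbb E[\operatorname{sgn}(\hat o_l)t_l]\ \ge\ \frac{0.8}c\sum_{l\le c}\mathbb E|t_l|-\frac2{\kappa\sqrt c}\big(\varepsilon\,\mathbb E\Delta+\mathbb E\|z\|\big).
$$

*Proof.* A wrong sign forces $|\Delta\hat o_l-a_l|\ge\kappa|t_l|$. Hence we always have

$$\operatorname{sgn}(\hat o_l)t_l\ge|t_l|-(2/\kappa)|\Delta\hat o_l-a_l|.$$

When the algorithm succeeds, $\sum_{l\le c}|\Delta\hat o_l-a_l|\le\sqrt c\,(\varepsilon\Delta+\|z\|)$. When it fails, we use $\operatorname{sgn}(\hat o_l)t_l\ge|t_l|-2|t_l|$ instead. Given the instance, failure has probability at most $0.1$. ∎

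We call the subtracted term the *loss*. To bound it, we use that an average $X$ of $m$ independent signs satisfies $\mathbb EX^p\le Cm^{-p/2}$ and $\mathbb EX^{2p}\le Cm^{-p}$.

### 4.2. Information in the Values

**Lemma 4.2.** *The memory is $\Omega(S_{\rm val})$.*

*Proof.* Let $G=1+\lfloor\eta\min\{n,R/\varepsilon,R^2\}\rfloor$. Token $g\in[G]$ has a uniform key $\sigma_g\in\{\pm1\}^h$ and value $\gamma x_g$. Here $x_g\in\{\pm1\}^d$ is uniform, and $\gamma\in[1/(2\sqrt d),1/\sqrt d]$ is a power of two. All choices are independent.

For the query $\sigma_g$, put $\Delta=D/h^p$. Then $\Delta o=\gamma x_g+z$, where $z$ comes from the other tokens. Their values are independent and centered, so

$$\mathbb E\Delta\le2+C(G-1)/R,\qquad\mathbb E\|z\|^2\le C(G-1)/R^2 .$$

Apply Lemma 4.1 with $c=d$, $t=x_g$ and $\kappa=\gamma$. The loss is $O(\sqrt\eta)$.

Let $f\in\{\pm1\}^{Gd}$ list the signs of the answers that the same state would give to the $G$ possible queries. We have shown $\mathbb E\langle f,x\rangle\ge Gd/2$. With the keys and the random string fixed, an $S$-bit state allows at most $2^S$ values of $f$. By (4), $S\ln2\ge Gd/8$. ∎

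### 4.3. Information in the Keys

We next hide $b$ bits in each key and read them through a random inner product, as in one-way Gap-Hamming lower bounds (Jayram, Kumar & Sivakumar, 2008). Two further choices make the bound tight. First, $c$ keys share one address and report to different output coordinates. Second, the construction is repeated in disjoint blocks of $h_0$ coordinates of the *same* tokens.

**Lemma 4.3.** *Let $c,b,h_0$ be reals with $1\le c\le\min\{d,n\}$, $\ 1\le b\le h_0\le h$ and $cb\le\varepsilon^{-2}$. The memory is*

$$
\Omega\Big(\frac h{h_0}\cdot\min\Big\{nb,\ \frac{h_0^{p/2}\sqrt{cb}}\varepsilon,\ h_0^p\,c\Big\}\Big). \tag{5}
$$

*Proof.* Replace $c$ by $\lfloor\max\{1,\eta^2c\}\rfloor$. Replace $b$ and $h_0$ by $\max\{1,\eta^2b\}$ and $\max\{2,h_0\}$, each rounded down to a power of two. This changes (5) by a constant factor. It ensures $c\le n/3$, $\ 2b\le h_0\le h$ and $\varepsilon\sqrt{cb}\le\eta$. Let

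$$
P=\Big\lfloor \frac h{h_0}\Big\rfloor,\qquad G=1+\Big\lfloor\eta\min\Big\{\frac nc,\ \frac{h_0^{p/2}}{\varepsilon\sqrt{cb}},\ \frac{h_0^p}b\Big\}\Big\rfloor .
$$

*The instance.* For $x\in\{\pm1\}^b$, let $E(x)\in\{\pm1\}^{h_0}$ consist of $h_0/2$ ones followed by $h_0/(2b)$ copies of $x$. Draw independent uniform vectors $\sigma_g\in\{\pm1\}^{h_0}$ and $x_{\beta gl}\in\{\pm1\}^b$, for $\beta\in[P]$, $g\in[G]$ and $l\in[c]$.

There are $2Gc<n$ tokens, indexed by $(g,l,\pm)$. Token $(g,l,\pm)$ has value $\pm e_l$. Block $\beta$ of its key is $\sigma_g*E(\pm x_{\beta gl})$, where $*$ is the entrywise product. Leftover coordinates are zero.

*The query.* Fix $(\beta,g)$ and draw a uniform $y\in\{\pm1\}^b$. The query equals $\sigma_g*E(y)$ on block $\beta$ and vanishes elsewhere. Put $t_l=\langle x_{\beta gl},y\rangle/b$ and $\Delta=D/h_0^p$. The tokens with address $g$ contribute

$$a_l=2^{-p}\big((1+t_l)^p-(1-t_l)^p\big)$$

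to $\Delta o_l$. This number has the sign of $t_l$, and $|a_l|\ge2^{-p}|t_l|$.

Condition on everything except the addresses $\sigma_{g'}$ with $g'\ne g$. The inner product of the query with a key at such an address is a sum of $h_0$ independent signs. The contributions of $(g',l,+)$ and $(g',l,-)$ therefore cancel in expectation, and different addresses contribute independently. For $z=\Delta o-a$, we obtain

$$
\mathbb E\|z\|^2\le Cc(G-1)h_0^{-p},\qquad\mathbb E\Delta\le Cc\big(1+(G-1)h_0^{-p/2}\big).
$$

By the choice of $G$, the loss in Lemma 4.1 is $O(\sqrt{\eta/b})$. Khintchine's inequality gives $\mathbb E|t_l|\ge1/\sqrt{2b}$. Since $0.8/\sqrt2>1/2$,

$$\frac1c\sum_l\mathbb E\big[\operatorname{sgn}(\hat o_l)\langle x_{\beta gl},y\rangle\big]\ge\frac{\sqrt b}2 .$$

*Counting states.* Define $f_{\beta gl}=\mathbb E_y[\operatorname{sgn}(\hat o_l)\,y]\in\mathbb R^b$. Bessel's inequality gives $\|f_{\beta gl}\|\le1$. The concatenation $f$ of these vectors thus satisfies

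$$\|f\|\le\sqrt{PGc},\qquad\mathbb E\langle f,x\rangle\ge PGc\sqrt b/2.$$

With the addresses and the random string fixed, $f$ is a function of the $S$-bit state. By (4), $S\ln2\ge PGcb/8$, which gives (5). ∎

**Proof of Theorem 1.2, part 2.** If $d\ge h$, then $S_{\rm key}\le S_{\rm val}$ and Lemma 4.2 suffices. For $d<h$, it remains to prove the bound $\Omega(S_{\rm key})$.

*Case $n\le R$.* Take $c=1$, $h_0=n^{2/p}$ and $b=\min\{h_0,\varepsilon^{-2}\}$. The three terms in (5) are $nb$, $n\sqrt b/\varepsilon$ and $n^2$, and the first is the smallest. The bound is therefore $\Omega(\min\{nh,\,hn^{1-2/p}/\varepsilon^2\})$.

*Case $n>R$.* Take $h_0=h$, $b=\min\{h,\varepsilon^{-2}\}$ and $c=\min\{d,\varepsilon^{-2}/b\}$. Then $c<h<n$ and $cb=\min\{hd,\varepsilon^{-2}\}$. The three terms in (5) are

$$
\min\Big\{nh,\frac n{\varepsilon^2}\Big\},\qquad\min\Big\{\frac{R\sqrt{hd}}\varepsilon,\frac R{\varepsilon^2}\Big\},\qquad\min\Big\{R^2d,\frac{R^2}{b\varepsilon^2}\Big\}.
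$$

Each is at least $S_{\rm key}$, because $n>R\ge b$. ∎

### 4.4. Caches without a Sketch

**Proof of Theorem 1.3.** Let

$$c=\big\lfloor\max\{1,\eta^2\min\{d,n,\varepsilon^{-2}\}\}\big\rfloor,\qquad G=1+\Big\lfloor\eta\min\Big\{\frac nc,\frac R{\varepsilon\sqrt c},R^2\Big\}\Big\rfloor.$$

Put $m=Gc$. Then $m<n$, and $m$ is at least a constant times the claimed bound. Token $(g,l)\in[G]\times[c]$ has key $\sigma_g$ and value $x_{gl}e_l$. The $\sigma_g\in\{\pm1\}^h$ and $x_{gl}\in\{\pm1\}$ are independent and uniform.

For the query $\sigma_g$ and $\Delta=D/h^p$, we have $\Delta o=x_g+z$, where

$$\mathbb E\Delta\le Cc\,(1+(G-1)/R),\qquad\mathbb E\|z\|^2\le Cc(G-1)/R^2.$$

Lemma 4.1 with $\kappa=1$ has loss $O(\sqrt\eta)$. So the vector $f\in\{\pm1\}^m$ of signs of the answers satisfies $\mathbb E\langle f,x\rangle\ge m/2$.

Suppose the cache holds $N\le m$ tokens, and fix the keys. There are at most $(em/N)^N$ choices of tokens. For each choice, absorb the signs $x_{gl}$ into the weights. The denominator is positive, so $f$ lists the signs of $m$ fixed linear forms in $N$ real variables. By the Sauer–Shelah lemma, there are at most $(em/N)^N$ such patterns.

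Now (4) gives $(N/m)\ln(em/N)\ge1/16$, so $N=\Omega(m)$. ∎

## A. Conclusion and Future Work

Exact tokens and a polynomial sketch reinforce each other when the sketch corrects the sampling error. Together with a sketch along the sequence, this determines the memory of causal polynomial attention up to $\tilde O(1)$ factors.

Three questions remain.

1. The effective weights of our estimator can be negative, whereas PolySketchFormer keeps them non-negative. We do not know whether non-negative weights can achieve the same memory.
2. Our guarantees assume that the input does not depend on the algorithm's coins. They do not cover tokens generated from its earlier answers.
3. We have run no experiments, and the hidden factors grow quickly with $p$. Whether the gain appears at practical head sizes is untested.

## B. Proof of Lemma 3.1

Let $x_j=y_j^s\ge0$ and $\Lambda=\lceil\log_2(200N)\rceil$. Let $m=\lceil C\Lambda^2/\varepsilon^2\rceil$, and let $B$ be the least power of two that is at least $mN^{1-2/s}$.

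**Subsampling.** For $0\le\ell<\Lambda$, draw uniform signs $\xi_{\ell j}$. They are pairwise independent within a level and independent across levels. Put $I_0=[N]$ and $I_{\ell+1}=\{j\in I_\ell:\xi_{\ell j}=-1\}$. Then $F_\ell=\sum_{j\in I_\ell}x_j$ has mean $2^{-\ell}\|y\|_s^s$.

With probability at least $0.995$, the set $I_\Lambda$ is empty. In that case, telescoping gives

$$
\sum_jx_ju_j=\sum_{\ell<\Lambda}2^\ell\sum_{j\in I_\ell}\xi_{\ell j}x_ju_j. \tag{6}
$$

We estimate each inner sum separately. Fix $\ell$ and condition on $I_\ell$. If $F_\ell=0$, the estimate below is exact. Otherwise, by homogeneity, we may assume $F_\ell=1$ in the analysis.

**The sketch.** A CountSketch (Charikar, Chen & Farach-Colton, 2002) hashes $I_\ell$ into $B$ buckets with random signs and stores the signed bucket sums. We use four-wise independent hash functions. The estimate $\hat y_j$ is the sum in the bucket of $j$, multiplied by the sign of $j$.

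Hölder's inequality gives $\sum_{j\in I_\ell}y_j^2\le N^{1-2/s}$. Expanding the products, we get

$$
\mathbb E\hat y_j=y_j,\qquad\mathbb E\hat y_j^2\le y_j^2+\frac1m,\qquad\mathbb E\hat y_j\hat y_{j'}=\Big(1+\frac1B\Big)y_jy_{j'}\quad(j\ne j').
$$

The matrix $\Pi$ consists of $O(\log 2N)+s$ independent CountSketches for each level.

**Small coordinates.** Take medians of the first $O(\log 2N)$ estimates. With probability at least $1-1/(200\Lambda)$, every median is within $3/\sqrt m$ of its $y_j$. Condition on these sketches and suppose that this holds.

Let $J$ contain the $m$ indices with the largest absolute medians, or all of $I_\ell$ if $|I_\ell|\le m$. If $J\ne I_\ell$, some index in $J$ has $|y_j|\le m^{-1/s}$. Every $j\in I_\ell\setminus J$ therefore has $|y_j|\le m^{-1/s}+6/\sqrt m\le7m^{-1/s}$. The signs $\xi_{\ell j}$ are independent of $J$, so

$$
\mathbb E\Big\|\sum_{j\in I_\ell\setminus J}\xi_{\ell j}x_ju_j\Big\|^2\le2\sum_{j\in I_\ell\setminus J}x_j^2\le\frac{2\cdot7^s}m .
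$$

**Large coordinates.** For $j\in J$, let $\hat x_j$ be the product of the estimates from the remaining $s$ sketches. Then $\mathbb E\hat x_j=x_j$, and

$$
\operatorname{Var}\hat x_j\le(y_j^2+1/m)^s-y_j^{2s}\le C\big(y_j^{2s-2}/m+m^{-s}\big).
$$

For $j\ne j'$,

$$
0\le\operatorname{Cov}(\hat x_j,\hat x_{j'})=\big((1+1/B)^s-1\big)x_jx_{j'}\le Cx_jx_{j'}/m.
$$

We have $\sum_{j\in J}y_j^{2s-2}\le1$, $\ \sum_{j\in J}x_j\le1$ and $|J|\le m$. Hence

$$\mathbb E\Big\|\sum_{j\in J}\xi_{\ell j}(\hat x_j-x_j)u_j\Big\|^2\le\frac Cm.$$

**The estimator.** Replace each inner sum in (6) by $\sum_{j\in J}\xi_{\ell j}\hat x_ju_j$. Undoing the normalization, its conditional expected error is at most $CF_\ell/\sqrt m$ whenever the medians at level $\ell$ are accurate.

With probability at least $0.99$, the set $I_\Lambda$ is empty and the medians are accurate at every level. The expected total error restricted to this event is at most

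$$\sum_{\ell<\Lambda}2^\ell\,\frac{C\,\mathbb EF_\ell}{\sqrt m}=\frac{C\Lambda}{\sqrt m}\|y\|_s^s\le\frac\varepsilon{100}\|y\|_s^s,$$

provided the constant in $m$ is large enough. Markov's inequality completes the proof. ∎
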